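# What Is an Isomorphic Source Worth? Minimax Rates for Semi-Supervised Cross-Domain Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised cross-domain imitation learning (SS-CDIL) uses a few target-domain demonstrations to settle an alignment that unlabeled data leave ambiguous. We ask how many demonstrations this takes in the most favorable case. The two domains are exactly isomorphic, both transition kernels and the deterministic source expert are known, and only the choice of isomorphism is hidden.

The answer is governed by the *multiplicity* $K$, the largest number of the expert's own paths that are symmetric images of one another. With horizon $T$, $S$ states per step and $n\ge ST$ demonstrations, we obtain occupancy error $O\big(\frac{ST}{n}\min\{K,\sqrt T\}\big)$. We prove a lower bound that matches up to a constant when $\min\{K,\sqrt T\}\le S$, and up to $O(\log^{3/2}T)$ once $S$ exceeds a constant multiple of $\log\log T$. Without a source, the minimax error is $\Theta(ST^{3/2}/n)$ for every $K$.

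A source therefore removes error compounding when $K$ is bounded, however many isomorphisms there are. When $K,S\ge\sqrt T$, even a perfect source saves only a constant factor in the worst case.

## 1 Introduction

Imitation learning (IL) replaces reward design by demonstrations, and its main statistical cost is that small mistakes compound over time (Ross & Bagnell, 2010). With $S$ states per step, horizon $T$ and $n$ trajectories of a deterministic expert, behavior cloning has error of order $ST^2/n$. Knowing the dynamics lowers this to $ST^{3/2}/n$, and the exponent $3/2$ is optimal (Rajaraman et al., 2020; 2021). The rate without compounding would be $ST/n$.

Cross-domain imitation learning (CDIL) supplies a further resource, an expert in a related source domain. Earlier work handles the unknown correspondence between the domains in two ways. (1) *Identification* results assume enough asymmetry to make it unique (Zweig & Bruna, 2020). (2) *Unsupervised* methods recover the expert only up to a symmetry (Fickinger et al., 2022). Chu et al. (2026) cite this ambiguity as a reason to introduce SS-CDIL, where a few target demonstrations accompany the source and unlabeled target data. Their analysis of AdaptDICE bounds its error by the smaller of a source error and a target error. It does not say how small the source error can be made with $n$ demonstrations.

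In this paper, we ask **how many demonstrations are needed when symmetry is the only obstacle to transfer**. Our answer has three components:

- **Multiplicity.** We count the expert's paths within one orbit of the symmetry group. This number $K$ can equal $1$ when there are exponentially many isomorphisms.
- **An algorithm without compounding.** OrbitMatch maps each target state to a source state using the orbits of the paths that reach it. Its error is $O(STK/n)$, with no logarithmic factor and no separation or mixing assumption.
- **A lower bound against a known source.** We construct a single MDP whose automorphisms alone make imitation essentially as hard as it is without a source. Up to a polylogarithmic factor, $O(\log\log T)$ states per step suffice.

For $n\ge ST$, these results give the rate $\frac{ST}{n}\min\{K,\sqrt T\}$, up to the factors stated in Theorem 2. An ablation shows that the gain for small $K$ needs both the source and the target dynamics.

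## 2 Preliminaries

### 2.1 Cross-Domain Imitation Learning

We use layered MDPs $\mathcal M=(\mathcal S,\mathcal A,P,\mu)$. The state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_T$, each of size at most $S$. Each state has a finite action set, $\mu\in\Delta(\mathcal S_1)$, and $P(\cdot|s,a)\in\Delta(\mathcal S_{t+1})$ for $s\in\mathcal S_t$, $t<T$.

An *isomorphism* from $\mathcal M_{\rm tar}$ to $\mathcal M_{\rm src}$ consists of a layer-preserving state bijection $G$ and action bijections $H(s,\cdot)$ such that
$$\mu_{\rm tar}(s)=\mu_{\rm src}(G(s)),\qquad P_{\rm tar}(s'|s,a)=P_{\rm src}\big(G(s')\,|\,G(s),H(s,a)\big).$$
An *automorphism* is an isomorphism from an MDP to itself.

A *path* is a sequence $(s_1,a_1,\dots,a_{t-1},s_t)$ with $t\le T$. Its *signature* is
$$\big(\mu(s_1),\,P(s_2|s_1,a_1),\,\dots,\,P(s_t|s_{t-1},a_{t-1})\big),$$
and its *weight* is the product of these numbers. An *expert path* has positive weight and uses only the expert's actions.

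### 2.2 Distribution Matching

Let $d^\pi(s,a)$ and $d^\pi(s)$ be the probabilities that a trajectory of $\pi$ passes through $(s,a)$ and $s$. The error of a target policy $\hat\pi$ is
$$\|d^{\hat\pi}-d^{\rm E}_{\rm tar}\|_1=\sum_{s,a}\big|d^{\hat\pi}(s,a)-d^{\rm E}_{\rm tar}(s,a)\big|,$$
where E denotes the expert. This is the largest gap in return over all rewards with values in $[-1,1]$.

We write $\bar T:=\min\{T,n/S\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and $\log$ is the natural logarithm.

## 3 Methodology

We first fix the learning problem and then present the algorithm and the minimax rate. All proofs are in the appendices.

### 3.1 Semi-Supervised CDIL with an Isomorphic Source

An *instance* consists of two MDPs with deterministic experts such that some isomorphism $(G,H)$ satisfies $H(s,\pi^{\rm E}_{\rm tar}(s))=\pi^{\rm E}_{\rm src}(G(s))$ for all $s$. The learner is not told $(G,H)$. It receives the following.

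- **Target domain:** $n$ independent state-action trajectories of the expert, and the model $\mathcal M_{\rm tar}$. The model stands for unlimited unlabeled data collected independently of the expert.
- **Source domain:** the model $\mathcal M_{\rm src}$ and the expert $\pi^{\rm E}_{\rm src}$. From these it can generate source data and train any critic or density ratio.

**Definition.** The *multiplicity* of an instance is the largest number of source expert paths in one orbit of the automorphism group of $\mathcal M_{\rm src}$. The *signature multiplicity* is the largest number of source expert paths with a common signature.

Automorphisms preserve signatures, so the multiplicity is at most the signature multiplicity. It is also at most the order of the group, and it can be far smaller.

For example, suppose that the nonzero entries of $\mu$, and those of each row $P(\cdot|s,\pi^{\rm E}(s))$, are distinct. A signature then determines the expert path, so the multiplicity is $1$ whatever other symmetries the MDP has.

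Let $R(S,T,K,n)$ be the minimax expected error over instances of multiplicity at most $K$, where $K\in\{1,2,\dots,\infty\}$.

### 3.2 Proposed Algorithm

The *class* of a target path is the orbit of its image under an isomorphism. Any two isomorphisms differ by an automorphism, so the learner can compute the class from the two models. For a class $\sigma$ and a source state $y$, let $c_y(\sigma)$ be the number of source expert paths in $\sigma$ that end at $y$.

> **Algorithm 1: OrbitMatch**
>
> 1. Draw $n'\sim{\rm Poi}(n/2)$. If $n'>n$, return any policy. Otherwise keep the first $n'$ demonstrations.
> 2. Initialize $\hat d=0$.
> 3. For each visited target state $s$, let $\sigma_1,\dots,\sigma_N$ be the classes of the demonstrated prefixes that end at $s$, and let $a$ be the action demonstrated there. Maximizing over source states $y$ in the same layer, set
> $$\hat G(s)\in\arg\max_y\ e^{-\frac n2 d^{\rm E}_{\rm src}(y)}\prod_{i=1}^N c_y(\sigma_i),\qquad \hat d(s,a)=d^{\rm E}_{\rm src}(\hat G(s)).$$
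> 4. Return $\hat\pi\in\arg\min_\pi\|d^\pi-\hat d\|_1$.

**Cross-Domain Mapping.** As in AdaptDICE, the estimate is a source quantity evaluated at a mapped state. Each state is mapped separately, so an error at one layer is never passed to the next. The map $\hat G$ need not be injective. The analysis shows that source states which are easily confused have nearly equal occupancies.

**Policy Extraction.** Step 4 is a linear program over the Bellman flow constraints of the target. It at most doubles the error of $\hat d$.

### 3.3 Minimax Analysis

**Theorem 1** [Error of OrbitMatch]. *On every instance of multiplicity at most $K$, and for every $n\ge1$,*
$$\mathbb E\,\|d^{\hat\pi}-d^{\rm E}_{\rm tar}\|_1\lesssim \frac{STK}{n}.$$

**Theorem 2** [Minimax Error with an Isomorphic Source]. *Let $S\ge4$, $T\ge64$ and $n\ge S$, and put*
$$\kappa:=\max\left\{\min\{S,\sqrt{\bar T}\},\ \frac{\bar T^{\,1/2-2^{-S/60}}}{\log^{3/2}(2\bar T)}\right\}.$$
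*Then, for every $K$,*
$$\frac{ST}{n}\min\{K,\kappa\}\ \lesssim\ R(S,T,K,n)\ \lesssim\ \frac{ST}{n}\min\{K,\sqrt{\bar T}\}.$$
*The lower bound holds with one fixed MDP serving as both source and target, and one fixed source expert of signature multiplicity at most $K$. It also holds for arbitrary estimators of $d^{\rm E}_{\rm tar}$.*

**Remark.** The two bounds agree up to a constant if $K\le\kappa$ or $S\ge\sqrt{\bar T}$. If $S\ge60\log_2\log(2\bar T)$, then $\bar T^{-2^{-S/60}}\ge1/e$, and they agree up to $O(\log^{3/2}(2\bar T))$ for every $K$. For fixed $S$, unrestricted $K$ and $n\ge ST$, a source can lower the horizon exponent $3/2$ by at most $2^{-S/60}$.

**Remark.** The lower bound also limits density-ratio transfer. Let $d^{\rm U}$ be the occupancy of the uniformly random policy, and let $w^*=d^{\rm E}_{\rm tar}/d^{\rm U}$ be the unregularized ratio. Every estimate $\hat w$ satisfies
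$$\sum_{s,a} d^{\rm U}|\hat w-w^*|=\|\hat w\,d^{\rm U}-d^{\rm E}_{\rm tar}\|_1.$$
No mapping loss or weighting rule can therefore beat Theorem 2, although a mapping with zero error exists.

### 3.4 Design of the Hard Instances

The $T^{3/2}$ bound of Rajaraman et al. (2021) lets the expert make independent random choices at rare states. That construction is unavailable here, since all our experts must be relabelings of one known policy.

We fix the size of the uncertainty and hide only its sign. A small gadget has $m$ equally likely expert paths, and the two exits differ by exactly one path. Many copies feed a pair of absorbing states, and a hidden symmetry decides which of the two is favored. If about $m^2$ demonstrations pass through the copies, their exits do not reveal the sign. The two possible occupancies then differ by about $m/n$.

The difficulty is that the interiors of the paths must reveal no more than their exits do. A majority gadget achieves this with $m$ states per layer (Lemma 3).

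In a narrow gadget, demonstrations collide and expose its structure. Our second gadget (Lemma 4) sends its unpaired path along a spine, from which all other paths leak onto side tracks. When the unpaired path is sampled, it can almost always be relabeled as a leak onto an unused track. Reusing tracks within blocks of doubling length brings the width down to $O(\log\log m)$.

### 3.5 Practical Implementation

Computing orbits involves a graph isomorphism problem, which can be avoided by using signatures as the classes. The counts for each demonstrated prefix then follow from
$$c_{y'}(\sigma,p)=\sum_y c_y(\sigma)\,\mathbf 1\big[P_{\rm src}(y'|y,\pi^{\rm E}_{\rm src}(y))=p\big],$$
where $(\sigma,p)$ is the signature $\sigma$ extended by $p$. The algorithm needs $O(nTS^2)$ arithmetic operations and one linear program.

Theorem 1 holds for this version with $K$ the signature multiplicity. It only requires that the two experts induce isomorphic Markov chains, so the action spaces and the dynamics of non-expert actions may differ. By Theorem 2, the lower bound applies to this parameter too.

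## 4 Ablation Study

Small multiplicity might make imitation easy even without a source. The next result rules this out by withholding each resource in turn.

**Proposition 3** [Minimax Error with a Resource Withheld]. *Under the conditions of Theorem 2, and for every $K\ge1$, the minimax error is of order*

- *$ST\sqrt{\bar T}/n$ if the learner has the target dynamics but no source;*
- *$ST\bar T/n$ if it lacks the target dynamics, with or without the source.*

These rates and their proofs are essentially those of Rajaraman et al. (2020; 2021). We include the proofs to verify that they persist at $K=1$. For $K=1$ and $n\ge ST$, the minimax errors have the following orders.

| | Without source | With source |
|---|---|---|
| **Without target dynamics** | $ST^2/n$ | $ST^2/n$ |
| **With target dynamics** | $ST^{3/2}/n$ | $ST/n$ |

In the worst case, the source alone gives no gain and the dynamics alone give a factor $\sqrt T$. Together they give a factor $T$.

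## 5 Related Work

**Statistical Limits of Single-Domain Imitation.** Rajaraman et al. (2020) obtained the rate $\min\{ST^{3/2}/n,\,T\sqrt{S/n}\}$ with their algorithm Mimic-MD. Rajaraman et al. (2021) proved the exponent $3/2$ optimal, and we borrow their design of rare flows feeding pairs of persistent states. Theorem 2 extends their conclusion to a learner that knows the expert up to relabeling.

Foster et al. (2024) give a bound of order $T\log|\Pi|/n$ for a finite class $\Pi$ of deterministic policies. It applies to the class of all relabelings of the source expert. However, $\log|\Pi|$ can be of order $ST$ at $K=1$, for instance when every action is duplicated, and Theorem 1 is then smaller by a factor $T$.

**Cross-Domain Imitation and Symmetry.** The closest work is that of Zweig & Bruna (2020), who also assume a fully known isomorphic source and use an occupancy loss. They study state-only demonstrations, and their upper bound needs a spectral condition that excludes symmetries among frequently visited states. Their lower bound concerns interaction without target demonstrations. We observe actions and allow any symmetry group.

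Kim et al. (2020) learn alignments from proxy tasks, and Fickinger et al. (2022) recover a policy up to isometry. Chu et al. (2026) and Chen et al. (2026) learn mappings by Bellman consistency and combine source and target estimates.

**Knowledge up to Relabeling.** Orlitsky & Suresh (2015) and Valiant & Valiant (2016) compare distribution estimators with an oracle that knows the distribution up to a permutation. An isomorphic source is a sequential version of that oracle. Hiding a layered computation by relabeling each layer at random goes back to Kilian (1988). In Lemma 4, several correlated paths are seen under the same relabeling.

## 6 Conclusion

We determined the worst-case value of an isomorphic source in SS-CDIL in terms of the multiplicity of the expert's paths. At bounded multiplicity the source removes error compounding. Its value decreases as $K$ grows and is essentially gone at $K=\sqrt T$, except possibly in very narrow MDPs.

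Two gaps remain. For $K>\kappa$ and $S<\sqrt{\bar T}$, we do not obtain matching constants. For fixed $S$ and unrestricted $K$, we do not know whether the exponent equals $3/2$.

The upper bound uses a deterministic expert and exact models. The lower bound concerns occupancy matching, and it does not bound the expected return under one fixed reward. Any expert trajectories mixed into the unlabeled data must be counted in $n$ when it is applied.

# Appendices

## A Single-Domain Algorithms

We recall the two upper bounds of Rajaraman et al. (2020), stated for our loss. Let $n\ge4$, and split the demonstrations into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\xi$ be the probability that a fresh expert trajectory meets a state not visited by the first part. Since $d(1-d)^{n_1}\le1/n_1$ for $d\in[0,1]$,
$$\mathbb E\xi\le\min\{1,ST/n_1\}\le3S\bar T/n .$$

**Behavior cloning.** A policy that repeats the observed actions can be coupled with the expert so that their trajectories agree with probability at least $1-\xi$. Its expected error is at most $2T\,\mathbb E\xi\lesssim ST\bar T/n$.

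**Known dynamics.** The contribution to $d^{\rm E}_{\rm tar}$ of paths that meet only visited states can be computed exactly. In each layer, the remainder has mass at most $\xi$ and is supported on at most $S$ pairs. By Cauchy–Schwarz, its empirical estimate from the second part has expected $\ell_1$ error at most $\sqrt{S\xi/n_2}$.

Summing over layers, applying Jensen's inequality and projecting as in Step 4 gives expected error $\lesssim ST\sqrt{\bar T}/n$.

## B Supporting Lemmas

Write $\mathsf h^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$. We use the following standard facts: $\mathsf h$ is a metric and does not increase under a common random map; $\mathsf h^2$ is subadditive over independent coordinates; ${\rm TV}\le\mathsf h$; and $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$.

A *Poisson sample of intensity $\theta$* is a multiset of ${\rm Poi}(\theta)$ independent draws. Its counts in disjoint sets are independent Poisson variables.

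### B.1 Estimating the Occupancy of One State

**Lemma 1** (Poisson intensities with integer counts). *Let $y$ and $\sigma$ range over finite sets. Let $p_\sigma>0$, and let $c_y(\sigma)\ge0$ be integers with $\sum_yc_y(\sigma)\le K$ for each $\sigma$. Put $\lambda_y(\sigma)=p_\sigma c_y(\sigma)$ and $\Lambda_y=\sum_\sigma\lambda_y(\sigma)$.*

*Observe independent $N_\sigma\sim{\rm Poi}(\lambda_x(\sigma))$ for an unknown index $x$. Set $\hat\Lambda=0$ if $N=0$. Otherwise set $\hat\Lambda=\Lambda_{\hat y}$, where $\hat y$ maximizes the likelihood. Then $\mathbb E|\hat\Lambda-\Lambda_x|\le2500K$.*

*Proof.* Assume $\Lambda_x>0$, since otherwise the error is zero. Define
$$b_y=\sum_\sigma\sqrt{\lambda_x(\sigma)\lambda_y(\sigma)},\qquad h_y=\sum_\sigma\Big(\sqrt{\lambda_x(\sigma)}-\sqrt{\lambda_y(\sigma)}\Big)^2=\Lambda_x+\Lambda_y-2b_y,$$
and $u_y=e^{-h_y/2}\min\{1,b_y\}$.

Let $\mathbb P_y$ be the law of $N$ under $y$. On the event $\hat y=y$ we have $\mathbb P_y(N)\ge\mathbb P_x(N)$, so
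$$\mathbb P_x(N\ne0,\ \hat y=y)\le\sum_{N\ne0}\sqrt{\mathbb P_x(N)\mathbb P_y(N)}=e^{-h_y/2}(1-e^{-b_y})\le u_y .$$
The event $N=0$ contributes $\Lambda_xe^{-\Lambda_x}\le1$ to the error. Hence
$$\mathbb E|\hat\Lambda-\Lambda_x|\le1+\sum_yu_y\|\lambda_x-\lambda_y\|_1. \tag{1}$$

*Step 1: there are few competitors.* Nonnegative integers satisfy $\sqrt{cc'}\le cc'$, so $\sum_yb_y\le K\Lambda_x$. Thus at most $4K$ indices have $b_y\ge\Lambda_x/4$. All other indices have $h_y\ge\Lambda_x/2$. Using $(1+h)^2e^{-h/4}\le12$,
$$V:=\sum_yu_y(1+h_y)^2\le12\big(4K+K\Lambda_xe^{-\Lambda_x/8}\big)\le84K. \tag{2}$$

*Step 2: many competitors force small counts.* Let $\omega_y=u_y(1+h_y)\le2$ and $\Omega=\sum_y\omega_y\in(0,V]$. Put
$$\rho=16K/\Omega,\qquad A=\sum_{\sigma:\,c_x(\sigma)>\rho}\lambda_x(\sigma).$$
Fix $\sigma$ with $c_x(\sigma)>\rho$. At most $4K/\rho=\Omega/4$ indices have $c_y(\sigma)\ge c_x(\sigma)/4$, and their weights $\omega_y$ sum to at most $\Omega/2$. For every other $y$, the class $\sigma$ contributes at least $\lambda_x(\sigma)/4$ to $h_y$. Summing over these $\sigma$ gives
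$$V\ge\sum_y\omega_yh_y\ge\Omega A/8. \tag{3}$$

*Step 3: integrality.* All integers $c,c'\ge0$ satisfy
$$|c-c'|\le(4+9\rho)(\sqrt c-\sqrt{c'})^2+3c\,\mathbf 1[c>\rho].$$
There are three cases.

- If $c'\ge4c$, then $|c-c'|\le c'\le4(\sqrt{c'}-\sqrt c)^2$.
- If $c'<4c$ and $c\le\rho$, then $|c-c'|\le(c-c')^2\le9\rho(\sqrt c-\sqrt{c'})^2$.
- If $c'<4c$ and $c>\rho$, then $|c-c'|\le3c$.

Therefore $\|\lambda_x-\lambda_y\|_1\le(4+9\rho)h_y+3A$. By (2) and (3), the sum in (1) is at most
$$(4+9\rho)\Omega+3A\Omega\le28V+144K\le2496K. \qquad\blacksquare$$

### B.2 From Gadgets to Hard Instances

A *gadget* of width $W$ and length $L$ is a fragment of an MDP with $L$ layers of at most $W$ states. Its first layer is a single *entrance*. Each state of its last layer has two actions, the *exits* $+$ and $-$. A *symmetry of sign* $z\in\{\pm1\}$ is an automorphism of the fragment that multiplies every exit label by $z$.

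**The scaffold.** Let $M$ be a positive integer, and suppose that
$$4W\le S,\qquad 16WLM\le T. \tag{4}$$
Put $J=\lfloor S/4\rfloor$. Each layer $t$ contains a *reservoir* state and *sinks* $(t,i,\pm)$ for $1\le i\le J$. These states have one action. The process starts in the reservoir, and sink $(t,i,\pm)$ leads to $(t+1,i,\pm)$.

Attach $M$ copies of the gadget to each pair $i$, with exit $\pm$ leading to the corresponding sink in the next layer. Place the copies in layers $2,\dots,\lfloor T/4\rfloor+1$, using $\lfloor S/(4W)\rfloor$ parallel lanes of $\lfloor T/(4L)\rfloor$ positions. There are at least $ST/(64WL)\ge JM$ positions, and each layer has at most $1+S/2+S/4\le S$ states.

Choose distinct numbers $p_v>0$, one for each copy $v$, with $\sum_vp_v\le1/8$. Set the reservoir's transitions so that a trajectory enters copy $v$ with probability $p_v$, and otherwise stays in the reservoir.

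The scaffold has two properties.

**(a)** The layers $t\ge\lfloor T/4\rfloor+2$, which we call *late*, number at least $T/2$. In them, every trajectory that entered a copy is in a sink.

**(b)** If the expert has at most $m$ paths through each copy, the signature multiplicity is at most $m$. Indeed, the partial products of a signature are at least $7/8$ while the path is in the reservoir. The first smaller one equals $p_v$, so it identifies the copy.

**Masks.** A *$(W,L,m,\theta)$-mask* is a gadget of width $W$ and length $L$, with a deterministic policy $\pi$ and random symmetries $g_+,g_-$ of signs $+,-$, such that the following hold.

1. The policy $\pi$ has $m$ equally likely paths through the gadget, and $(m+1)/2$ of them take exit $+$.
2. For $0<\theta'\le\theta$, let $\mathbb Q_z$ be the law of a Poisson sample of intensity $\theta'$ from the relabeled policy $g_z\pi$, where $g_z$ is drawn once for the whole sample. Then $\mathsf h^2(\mathbb Q_+,\mathbb Q_-)\le100\,\theta'/m^2$.

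Paths through a gadget include their exit action.

**Lemma 2** (Masks give lower bounds). *Let $n\ge S\ge4$. Suppose there is a $(W,L,m,\theta)$-mask with*
$$4W\le S,\qquad m\le K,\qquad \theta\le m^2\le n/S,\qquad 32WLm^2\le\theta T. \tag{5}$$
*Then $R(S,T,K,n)\gtrsim STm/n$, with the additional properties stated in Theorem 2.*

*Proof.* Take $M=\lceil m^2/\theta\rceil\le2m^2/\theta$, so that (4) holds. Put $\Phi=m^2/1600$, choose distinct $\theta_v\in[\Phi/(2M),\Phi/M]$, and set $p_v=\theta_v/(2n)$. Then $\theta_v\le\theta$ and $\sum_vp_v\le J\Phi/(2n)\le1/8$.

Use this scaffold as both source and target. The source expert plays $\pi$ in every copy, so its signature multiplicity is at most $m$ by (b).

Draw independent uniform signs $z_1,\dots,z_J$. In each copy attached to pair $i$, the target expert plays $g_{z_i}\pi$, with the symmetry drawn independently for each copy. Applying these symmetries, and exchanging the two sinks of each pair with $z_i=-1$, is an automorphism of the scaffold. It carries the source expert to the target expert. Every draw is therefore a valid instance, and the learner's other inputs do not depend on the draw.

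Suppose first that the demonstrations form a Poisson sample of intensity $2n$. Given the signs, the samples in different copies are independent, with intensities $\theta_v$. Only the copies attached to pair $i$ depend on $z_i$. The laws of the data given $z_i=+1$ and given $z_i=-1$ thus satisfy
$$\mathsf h^2\le100\Phi/m^2=1/16,\qquad\text{so}\qquad{\rm TV}\le1/4.$$

Let ${\rm TV}_j$ be the same distance for exactly $j$ demonstrations. It is nondecreasing in $j$, and its average over $j\sim{\rm Poi}(2n)$ is at most $1/4$. Chebyshev's inequality gives $\Pr({\rm Poi}(2n)\ge n)\ge1/2$. Hence ${\rm TV}_n\le1/2$.

In a late layer, sink $(t,i,+)$ has occupancy $\frac12(1+z_i/m)\sum_vp_v$, where the sum is over the copies of pair $i$. Its two possible values differ by $\Delta\ge\Phi/(4nm)=m/(6400n)$. By Le Cam's two-point bound, any estimate of it has expected absolute error at least $\frac\Delta2(1-{\rm TV}_n)\ge\Delta/4$. Summing over the $J\ge S/8$ pairs and the late layers proves the claim. $\blacksquare$

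### B.3 Two Masks

**Lemma 3** (Majority mask). *For every odd $m$ there is an $(m,2,m,m)$-mask.*

*Proof.* Write $m=2r+1$. The entrance leads uniformly to $m$ states, and $\pi$ takes exit $+$ at $r+1$ of them. Let $g_z$ permute these states uniformly and multiply the exits by $z$.

At intensity $\theta'\le m$, each state is visited independently with probability $p=1-e^{-\theta'/m}$. Let $X_\pm$ count the distinct visited states with exit $\pm$. Given $(X_+,X_-)$, the positions of these states are uniform and their visit counts have a law that does not involve $z$. It therefore suffices to compare the laws of $(X_+,X_-)$.

For $z=+1$ this law is ${\rm Bin}(r+1,p)\otimes{\rm Bin}(r,p)$, and for $z=-1$ the factors are exchanged. The likelihood ratio of ${\rm Bin}(r,p)$ to ${\rm Bin}(r+1,p)$ at $j$ is $\frac{r+1-j}{(r+1)(1-p)}$. Its variance under the latter law is
$$\frac{p}{(r+1)(1-p)}=\frac{e^{\theta'/m}-1}{r+1}\le\frac{4\theta'}{m^2}.$$
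This bounds $\mathsf h^2$ in each coordinate, so $\mathsf h^2(\mathbb Q_+,\mathbb Q_-)\le8\theta'/m^2$. $\blacksquare$

**Lemma 4** (Narrow mask). *Let $k\ge1$ and $q\ge0$ be integers, and put $\ell=\lceil k/2^q\rceil$. There is a mask with*
$$W=12q+15,\qquad L=2k+1,\qquad m=3^k,\qquad\theta=\frac1{2k\,3^{\ell}}.$$

*Proof. Step 1: the gadget.* The *block* of a stage $j\in\{1,\dots,k\}$ is the least $i\ge0$ with $j\le2^i\ell$. Its *color* ${\rm col}(j)$ is the pair formed by its block and its parity, an element of $\{0,\dots,q\}\times\{0,1\}$. There are $4q+5$ *tracks*: the *spine* $*$, and a track $(c,e)$ for each color $c$ and sign $e$.

The states are *hubs* and their *children*.

- Level $0$ has one hub, the entrance $(0,*)$. Each level $j=1,\dots,k$ has a hub $(j,r)$ for every track $r$.
- At stage $j$, a hub of level $j-1$ has one action. It leads uniformly to three children belonging to that hub, labeled $-,0,+$.
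- Each such child has one action for every hub of level $j$, leading there deterministically.
- The hubs of level $k$ carry the exits.

Off the spine, $\pi$ stays on its track $(c,e)$ and finally takes exit $e$. On the spine, it stays there from child $0$. From child $e=\pm$ at stage $j$, it *leaks* to track $({\rm col}(j),e)$. At $(k,*)$ it takes exit $+$.

There are $3^k$ equally likely paths. One of them, the *survivor*, never leaks, and the others divide equally between the exits. This proves condition 1.

Let $f$ negate the signs of all tracks, children and exits. It is a symmetry of sign $-$, and $f\pi$ differs from $\pi$ only in the survivor's exit. Let $g$ be uniform on the group of symmetries of sign $+$, and set $g_+=g$ and $g_-=gf$.

Fix $0<\theta'\le\theta$ and put $\eta=\theta'/m$. Then $\mathbb Q_z$ is the law of $gX_z$, where $X_z$ is independent of $g$ and consists of two independent parts:

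- a multiset $Y$ containing each leaking path an independent ${\rm Poi}(\eta)$ number of times;
- $Z\sim{\rm Poi}(\eta)$ copies of the survivor, with exit $z$.

The law $\mathbb P$ of $Y$ does not depend on $z$.

*Step 2: an unused track appears early.* Let $j_y$ be the stage at which a path $y$ leaks. Let $F(Y)$ be the least stage that exceeds every $j_y$, $y\in Y$, and whose color differs from every ${\rm col}(j_y)$. Put $F(Y)=k+1$ if there is no such stage. We claim that
$$F(Y)\le1+\sum_{y\in Y}(j_y+\ell), \tag{6}$$
where repeated paths are counted repeatedly.

If $Y$ is empty, then $F=1$. Otherwise let $j^*$ be the last leak stage, and let $i$ be its block.

- Suppose exactly one member of $Y$ leaks in block $i$. Then $j^*+1$ either equals $k+1$ or has an unused color, so $F\le j^*+1$.
- Suppose at least two do. No member leaks in a later block, so $F\le2^i\ell+1$. For $i=0$ this gives (6) directly. For $i\ge1$, two leak stages each exceed $2^{i-1}\ell$, which again gives (6).

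The number of leaks at stage $j$ is Poisson with mean $2\theta'3^{-j}$, independently over $j$. By (6),
$$\mathbb E\,3^{F}\le3\exp\Big(\sum_{j=1}^k2\theta'3^{-j}\cdot3^{j+\ell}\Big)=3\exp(2k3^\ell\theta')\le3e<9. \tag{7}$$

*Step 3: relabeling the survivor.* If $Z=1$ and $F(Y)=j\le k$, replace the survivor by a path $y'$ chosen uniformly from the $3^{k-j}$ paths that leak at stage $j$ with sign $z$. Otherwise make no change. Call the result $X'_z$.

When a replacement occurs, consider the symmetry of sign $+$ that does the following.

- It exchanges children $0$ and $z$ of hub $(j-1,*)$.
- It exchanges hubs $(l,*)$ and $(l,({\rm col}(j),z))$ for $l=j,\dots,k$.
- For $j\le l<k$, it exchanges the children of these two hubs, matching child $0$ of the spine with the child used by $y'$.

Actions are relabeled accordingly. This symmetry maps the survivor to $y'$. It fixes every path of $Y$, because those paths leave the spine before stage $j$ and use tracks of other colors.

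Thus $X'_z$ and $X_z$ lie in the same orbit. Since $g$ is uniform and independent of both, $gX'_z$ also has law $\mathbb Q_z$.

*Step 4: comparison with $\mathbb P$.* By Markov's inequality and (7), the probability that $X'_z$ still contains a survivor is at most
$$\eta^2/2+\eta\Pr(F=k+1)\le\eta^2/2+3\theta'/m^2 .$$

On multisets without a survivor, the law of $X'_z$ is $e^{-\eta}\mathbb P+\eta e^{-\eta}\mathbb A$. Here $\mathbb A$ is the sub-probability law of $Y+y'$ on the event $F(Y)\le k$.

The pair $(Y,y')$ can be recovered from $Y+y'$, because $y'$ is the only member with the latest leak. With $j=F(Y)$, we therefore have
$$\mathbb A(Y+y')=3^{j-k}\,\mathbb P(Y),\qquad\mathbb P(Y+y')=\eta\,\mathbb P(Y).$$
The ratio of these quantities is $3^j/\theta'$. Hence $\sum\mathbb A^2/\mathbb P\le\mathbb E\,3^F/\theta'\le9/\theta'$.

Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, $1-e^{-\eta}\le\eta$ and $\theta'\le1$,
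$$\mathsf h^2\big({\rm law}(X'_z),\mathbb P\big)\le2\eta^2+\frac{18\eta^2}{\theta'}+\frac{\eta^2}2+\frac{3\theta'}{m^2}\le\frac{24\,\theta'}{m^2}.$$
This holds for both signs. The triangle inequality, followed by the common random map $g$, gives $\mathsf h^2(\mathbb Q_+,\mathbb Q_-)\le96\,\theta'/m^2$. $\blacksquare$

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

Assume that $K$ is finite. Consider first an idealized run that has $n'$ demonstrations even when $n'>n$. Fix a target state $s$, and let $x=G(s)$ under the true isomorphism.

This isomorphism is a weight-preserving bijection between the target expert paths ending at $s$ and the source expert paths ending at $x$. All paths in a class $\sigma$ have the same length and weight. Let $p_\sigma$ be $n/2$ times that weight.

The numbers of demonstrated prefixes that end at $s$ and have class $\sigma$ are independent ${\rm Poi}(p_\sigma c_x(\sigma))$ variables. Moreover,
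$$\sum_yc_y(\sigma)\le K,\qquad\sum_\sigma p_\sigma c_y(\sigma)=\tfrac n2\,d^{\rm E}_{\rm src}(y).$$
Step 3 is therefore the estimator of Lemma 1, multiplied by $2/n$. Since the expert is deterministic,
$$\mathbb E\sum_a|\hat d(s,a)-d^{\rm E}_{\rm tar}(s,a)|\le5000K/n .$$

The expert is feasible in Step 4, so $\|d^{\hat\pi}-d^{\rm E}_{\rm tar}\|_1\le2\|\hat d-d^{\rm E}_{\rm tar}\|_1$. The actual run differs from the idealized one with probability $\Pr(n'>n)\le2/n$, by Chebyshev's inequality, and the error never exceeds $2T$. The expected error is thus at most $10^4STK/n+4T/n$.

The argument is unchanged when the classes are signatures. In that case an isomorphism of the two expert Markov chains already supplies the required bijection of paths. This proves the claims of Section 3.5. $\blacksquare$

### C.2 Proof of Theorem 2

**Upper bound.** Use Algorithm 1 if $K\le\sqrt{\bar T}$, and the known-dynamics estimator of Appendix A otherwise.

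**First term of $\kappa$.** Let $m$ be the largest odd integer not exceeding
$$\min\{K,\ S/4,\ \sqrt{n/S},\ \sqrt T/8\}.$$
This minimum is at least $1$, and $m$ is at least a third of it. The mask of Lemma 3 satisfies (5), so Lemma 2 gives
$$R\gtrsim\frac{ST}n\min\{K,S,\sqrt{\bar T}\}\ge\frac{ST}n. \tag{8}$$

**Second term of $\kappa$.** If $S<60$, this term is below $2$, and (8) suffices. Otherwise put
$$q_0=\Big\lfloor\frac{S-60}{48}\Big\rfloor,\qquad\delta=2^{-q_0},\qquad\kappa'=\frac{\bar T^{1/2-\delta/4}}{\log^{3/2}(2\bar T)} .$$
Since $q_0+2\ge(S-11)/48\ge S/60$, we have $\delta/4\le2^{-S/60}$. So $\kappa'$ is at least the second term of $\kappa$.

If $\min\{K,\kappa'/128\}<3$, then (8) again suffices. Otherwise let $m=3^k$ be the largest power of $3$ not exceeding this minimum. Then $m\le\sqrt{\bar T}$ and $1\le k\le\log(2\bar T)$.

Apply Lemma 4 with $q=\min\{q_0,k\}$. We have $4W\le48q_0+60\le S$, $W\le27k$ and $L\le3k$. Also $\ell\le1+\delta k$, so $3^\ell\le3m^\delta\le3\bar T^{\delta/2}$. Consequently
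$$\frac{32WLm^2}{\theta}\le32\cdot27k\cdot3k\cdot2k\cdot3\bar T^{\delta/2}\cdot\frac{\bar T^{1-\delta/2}}{128^2\log^3(2\bar T)}\le\frac{15552}{16384}\,\bar T\le T .$$
Finally, $m\le K$ and $\theta\le1\le m^2\le n/S$. Thus (5) holds, and Lemma 2 gives $R\gtrsim\frac{ST}n\min\{K,\kappa'\}$.

Choosing the better of the two constructions proves the theorem. $\blacksquare$

### C.3 Proof of Proposition 3

The upper bounds are in Appendix A. For the lower bounds, use the scaffold with a one-state gadget, so that $W=L=1$. Take $M=\lceil\bar T/32\rceil\le\bar T$ and distinct $p_v\in[\frac1{4n},\frac1{2n}]$.

Then (4) holds and $\sum_vp_v\le1/8$. By (b), every deterministic expert has multiplicity $1$. Each copy is unvisited with probability at least $(1-\frac1{2n})^n\ge\frac12$.

**Without a source.** Choose the expert's exits $e_v$ independently and uniformly. Let $U_i$ be the number of unvisited copies attached to pair $i$. Given the data, their exits are still independent uniform signs.

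The late occupancy of sink $(t,i,+)$ is a known number plus $\frac12\sum p_ve_v$, summed over these copies. This sum is symmetric about zero. Khintchine's inequality, $\mathbb E|\sum p_ve_v|\ge(\frac12\sum p_v^2)^{1/2}$, then shows that every estimate has conditional expected error $\gtrsim\sqrt{U_i}/n$.

We have $\mathbb E\sqrt{U_i}\ge\mathbb EU_i/\sqrt M\ge\sqrt M/2$. Summing over pairs and late layers gives error $\gtrsim ST\sqrt{\bar T}/n$.

**Without the target dynamics.** Let the source expert always take exit $+$. Form the target by exchanging the names of the two actions independently, with probability $1/2$, in each copy.

At an unvisited copy, neither the source nor the data reveal which name leads to which sink. The learner therefore takes exit $-$ there with probability $1/2$. In each late layer, it places expected mass at least $JM/(16n)$ on the $-$ sinks, where the expert places none. Its expected error is $\gtrsim ST\bar T/n$. $\blacksquare$
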